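\documentclass[10pt]{amsart}
\usepackage[english]{babel}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\d{\mathrm{d}}
\def\P{{\mathbb P}} \def\E{{\mathbb E}} \def\R{{\mathbb R}}
\def\FF{\mathcal{F}} \def\GG{\mathcal{G}} \def\II{\mathcal{I}} \def\TT{\mathcal{T}}
\def\Cp{\operatorname{Cap}}
\def\ind{\mathbf{1}}
\newcommand{\exit}{\hfill$\square$\medskip}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{Problem}{Problem}

\title[Change detection with a known mean]{L\'evy-type drift change detection when only the mean of the change point is known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study Bayesian quickest detection for a multivariate L\'evy process when the prior of the change point is only known to have mean at most $m$. The risk is the probability of a false alarm plus $c$ times the expected delay. For all $c$ and $m$ a least favourable prior exists and has bounded support, so it is never exponential. Assuming that the log-likelihood ratio is non-lattice with finite variance before and after the change, we find the minimax risk up to $o(c)$, for fixed $m$ and $c\to0$. It equals $(c/I)(\ell-\log\ell+\mathrm{const}+o(1))$, where $I$ is the Kullback--Leibler rate and $\ell=\log(I/c)$. The constant involves the capacity of the channel that maps the change point to the observed path. A Generalized Shiryaev-Roberts rule with an increasing alarm level attains the expansion. The Shiryaev-Roberts rule started from zero misses its second term, and the Bayes rule for an exponential prior misses it by a power of $c$. We work out two examples and discuss the mortality model of Krawiec and Palmowski.
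\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
In a \textit{disorder problem} the law of an observed process switches at an unknown time $\theta$, and one wants to raise an alarm soon after $\theta$ but not before it. Shiryaev \cite{Sh63} solved the Bayesian version for Brownian motion and an exponential prior. Zhitlukhin and Shiryaev \cite{ZS} treated general priors $G$. Krawiec and Palmowski \cite{KP} considered a multivariate jump-diffusion with a general prior, and reduced the minimization of
\[
R_c(G,\tau)=\P(\tau<\theta)+c\,\E(\tau-\theta)^+
\]
to a free-boundary problem with a time-dependent alarm level.

Turning to life tables, they argue that the quantity to be fixed in advance is the average time of the change, and not the average time of the alarm. They then choose a 0-modified exponential prior with the desired mean. An opinion about the mean does not determine a distribution, so we ask what can be guaranteed \textit{from the mean alone}. Since the exponential law has maximal entropy for a given mean, one might expect it to be the cautious choice. It is not.

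The {\it first goal} of this paper is to find the minimax risk over all priors with mean at most $m$. Suppose that the log-likelihood ratio is non-lattice and has finite variance in both regimes. Let $I$ be its drift after the change, and put $\ell=\log(I/c)$. We prove that, for fixed $m$ and $c\to0$,
\begin{equation}\label{intro}
\inf_\tau\sup_{G:\,\E\theta\le m}R_c(G,\tau)=\frac cI\Big(\ell-\log\ell+1+\omega+\max_{0\le y<m}\big\{\Cp(y)+\log(I(m-y))\big\}+o(1)\Big).
\end{equation}
Here $\omega$ is an overshoot constant, equal to zero for Brownian motion, and $\Cp(y)$ is the largest mutual information between $\theta$ and the observed path subject to $\E\theta\le y$. We also construct a rule that attains \eqref{intro}.

The {\it second goal} is to compare the classical choices with this benchmark. For every $c$, least favourable priors have bounded support. Under the assumptions above, the Bayes rule for an exponential prior has worst-case risk at least $c^{\gamma+o(1)}$ with an explicit $\gamma<1$. The Shiryaev-Roberts rule started from zero loses the term $-\log\ell$, whatever its threshold.

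For a fixed general prior, the first-order theory is due to Tartakovsky and Veeravalli \cite{TV} and Baron and Tartakovsky \cite{BT}. The false alarm probability of the Shiryaev-Roberts rule can be bounded through the prior mean, see Tartakovsky \cite{T17}, so the leading term of \eqref{intro} is the one that this theory predicts. To our knowledge the remaining terms, and the problem itself, are new. Uncertainty about the prior has been studied for Brownian motion by Banerjee and Moustakides \cite{BM}, who take the worst case within the 0-modified exponential family under a different criterion, and by Ekstr\"om and Vaicenavicius \cite{EV}, who bound the effect of a misspecified intensity.

Technically closest are the works that control the probability of ever raising a false alarm: Beibel \cite{Be}, Golubev and Safarian \cite{GS}, and especially Tartakovsky \cite{T09}. The last paper studies, in discrete time and for a fixed prior, the mixture rule used below, and expands its characteristics by nonlinear renewal theory \cite{LS}. Choosing the mixing distribution of an open-ended test to equalize its risk is an idea of Pollak \cite{Po}; see also Fellouris and Tartakovsky \cite{FT}.

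The {\it method} rests on two time scales. Our nearly least favourable priors put almost all their mass at bounded times, where it makes $\theta$ hard to locate. They put mass of order $1/\ell$ near the time $\ell/I$, where it makes false alarms costly. For such priors detection reduces to an open-ended test. The matching upper bound is an affine bound on the risk, uniform in the value of $\theta$, which comes from the Kuhn--Tucker inequality for $\Cp$.

Section \ref{sec:model} contains the model and the main theorems. The asymptotically minimax rule is built in Section \ref{sec:GSR}. Sections \ref{sec:ex} and \ref{sec:mort} treat the two examples and the mortality model of \cite{KP}. The proofs are collected in Section \ref{sec:proofs}.

\section{Model description and main results}\label{sec:model}
Let $X$ be the canonical c\`adl\`ag process in $\R^d$, with right-continuous filtration $(\FF_t)_{t\ge0}$. Let $\TT$ be the class of stopping times with values in $[0,\infty]$. Under $\P^\infty$ (no change) and under $\P^0$ (change at time zero) $X$ is a L\'evy process. We assume throughout that these two laws are equivalent on every $\FF_t$, and write
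\[
L_t=e^{Y_t}:=\frac{\d\P^0}{\d\P^\infty}\Big|_{\FF_t}.
\]
Then $Y$ is a L\'evy process under both measures; see \cite[Sec. 33]{Sato}. Let $\P^{(s)}$ be the law of $X$ when the change occurs at time $s$, so that
\begin{equation}\label{dens}
\frac{\d\P^{(s)}}{\d\P^\infty}\Big|_{\FF_t}=\frac{L_t}{L_{t\wedge s}},\qquad \frac{\d\P^{(s)}}{\d\P^0}\Big|_{\FF_\infty}=\frac1{L_s}.
\end{equation}
A \textit{prior} is a probability measure $G$ on $[0,\infty)$. We write $G(t)=G([0,t])$ and $\P^G=\int\P^{(s)}\d G(s)$. The priors with mean at most $m$ form a weakly compact set $\GG_m$. The risk of $\tau\in\TT$ is
\[
R_c(s,\tau):=\P^\infty(\tau<s)+c\,\E^{(s)}(\tau-s)^+,\qquad R_c(G,\tau):=\int R_c(s,\tau)\,\d G(s).
\]
The Bayes risk $V_c(G):=\inf_{\tau\in\TT}R_c(G,\tau)$ is the value studied in \cite{KP}.

\begin{Problem}\label{P1}
Given $c,m>0$, find the minimax risk
\[
\overline V_c(m):=\inf_{\tau\in\TT}\overline R_c(\tau),\qquad\text{where}\quad\overline R_c(\tau):=\sup_{G\in\GG_m}R_c(G,\tau).
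\]
\end{Problem}

\begin{Problem}\label{P2}
Given $c,m>0$, find $\underline V_c(m):=\sup_{G\in\GG_m}V_c(G)$. A prior attaining this supremum is called least favourable.
\end{Problem}

Clearly $\underline V_c(m)\le\overline V_c(m)$. By \eqref{dens} and Fatou's lemma, $R_c(s,\tau)$ is lower semicontinuous in $s$. Hence Problem \ref{P1} is unchanged if $\GG_m$ is replaced by a weakly dense subclass, such as the priors with a positive smooth density and mean exactly $m$.

\begin{Thm}\label{thm:support}
For all $c,m>0$ a least favourable prior exists, and every least favourable prior has bounded support.
\end{Thm}

All further results use the following assumption.
\begin{itemize}
\item[(A)] The process $Y$ is not confined to a lattice, and $Y_1$ has finite variance under $\P^0$ and $\P^\infty$.
\end{itemize}
The two Kullback--Leibler rates
\[
I:=\E^0Y_1,\qquad J:=-\E^\infty Y_1
\]
are then positive and finite. In the model of \cite{KP} the mean of $X_t$ changes from $0$ to $rt$, and $Y_t=z_r\cdot X_t-K_rt$ for a vector $z_r$ and a constant $K_r$. Thus $J=K_r$ and $I=z_r\cdot r-K_r$. There (A) holds as soon as $z_r\cdot X$ has a Gaussian part and the jumps have finite second moments in both regimes.

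For $a\ge0$ let $T_a:=\inf\{t:Y_t>a\}$ and $O_a:=Y_{T_a}-a$. For a non-lattice L\'evy process with positive finite mean, the overshoot $O_a$ converges in law as $a\to\infty$; this is the renewal theorem of \cite{BHS} applied to the ladder height process. Let $O$ denote the limit under $\P^0$, and put
\[
\zeta:=\E e^{-O},\qquad\omega:=\E O+\log\zeta .
\]
Under (A) the constant $\omega$ is finite, see Lemma \ref{lem:delay}. It vanishes if $Y$ has no positive jumps.

Next, with $D(\cdot\|\cdot)$ denoting relative entropy on $\FF_\infty$, define
\[
k_G(s):=D(\P^{(s)}\|\P^G),\qquad\II(G):=\int k_G(s)\,\d G(s),\qquad\Cp(y):=\sup_{G\in\GG_y}\II(G).
\]
So $\II(G)$ is the mutual information between $\theta$ and the whole path of $X$, and $\Cp$ is the capacity of a timing channel under a mean constraint (compare \cite{AV}). Finally, let
\begin{equation}\label{Gamma}
\Gamma(m):=\max_{0\le y<m}\big\{\Cp(y)+\log(I(m-y))\big\}.
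\end{equation}

\begin{Thm}\label{thm:main}
Assume (A), fix $m>0$ and put $\ell=\log(I/c)$. As $c\to0$, both $\overline V_c(m)$ and $\underline V_c(m)$ are equal to
\begin{equation}\label{expansion}
\frac cI\Big(\ell-\log\ell+1+\omega+\Gamma(m)+o(1)\Big).
\end{equation}
\end{Thm}

Informally, a good rule needs about $\ell/I$ units of time to reach its threshold, even on the paths that end in a false alarm. False alarms are therefore charged only when $\theta$ exceeds $\ell/I$. By spending $m-y$ of its mean, a prior can place mass $I(m-y)/\ell$ there, and the logarithm of this mass appears in \eqref{expansion}. The rest of the mean is spent on uncertainty about $\theta$, which adds $\Cp(y)/I$ to the delay.

To describe $\Gamma$, let $(\Xi_v)_{v\in\R}$ be a process with independent halves, such that $(\Xi_v)_{v\ge0}$ has the law of $-Y$ under $\P^0$ and $(\Xi_{-v})_{v\ge0}$ has the law of $Y$ under $\P^\infty$. Put
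\[
h:=\E\log\int_\R e^{\Xi_v}\,\d v .
\]

\begin{Lemma}\label{lem:cap}
Assume (A).
\begin{itemize}
\item[(i)] The function $\Cp$ is finite, concave and continuous on $[0,\infty)$, and the supremum defining it is attained. The maximum in \eqref{Gamma} is attained at a unique point $y_m$.
\item[(ii)] We have $y_m=0$ if and only if $mJ\le1$. In that case $\Gamma(m)=\log(Im)$.
\item[(iii)] The constant $h$ is finite, and $\Cp(y)=\log y+1-h+o(1)$ as $y\to\infty$. Consequently $y_m/m\to1/2$ and $\Gamma(m)=\log(Im^2/4)+1-h+o(1)$ as $m\to\infty$.
\end{itemize}
\end{Lemma}

We now turn to the two classical rules. For the prior $G(t)=1-(1-x)e^{-\lambda t}$, the Bayes rule is $\tau^*=\inf\{t:\pi_t\ge A^*\}$. Here $\pi_t$ is the posterior probability of $\{\theta\le t\}$, and $A^*$ is the smallest value of it at which immediate stopping is optimal. The Shiryaev-Roberts rule started from zero is
\[
\tau^{\rm SR}_b:=\inf\{t:S_t>e^b\},\qquad S_t:=\int_0^t\frac{L_t}{L_s}\,\d s .
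\]
Let $\Psi(u):=\log\E^\infty e^{uY_1}$ for $u\in[0,1]$.

\begin{Thm}\label{thm:classical}
Assume (A) and fix $m>0$.
\begin{itemize}
\item[(i)] Fix $x\in[0,1)$ and $\lambda>0$, and let $\gamma:=\max\{u\in[0,1]:\Psi(u)+\lambda u\le0\}$. Then $\gamma<1$, with $\gamma=0$ if $\lambda\ge J$, and $\overline R_c(\tau^*)\ge c^{\gamma+o(1)}$ as $c\to0$.
\item[(ii)] There is a constant $C$ such that $\inf_{b\in\R}\overline R_c(\tau_b^{\rm SR})\ge(c/I)(\ell-C)$ for all small $c$.
\end{itemize}
\end{Thm}

\section{Generalized Shiryaev-Roberts statistic for an unknown prior}\label{sec:GSR}
For a prior $H$ consider the Generalized Shiryaev-Roberts statistic $\psi$ of \cite{ZS,KP} and the associated mixture likelihood ratio:
\[
\psi_t:=\int_{[0,t]}\frac{L_t}{L_s}\,\d H(s),\qquad M^H_t:=\psi_t+1-H(t)=\frac{\d\P^H}{\d\P^\infty}\Big|_{\FF_t}.
\]
As in \cite{T09}, for $b>0$ define
\[
\tau(H,b):=\inf\{t:M^H_t>e^b\},\qquad\chi(H,b):=\log M^H_{\tau(H,b)}-b .
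\]
Here $H$ is a design parameter and need not be the true prior. The first lemma shows that $k_H(s)$ is the price of using $H$ when the change occurs at $s$. Let $\nu$ be the sum of the L\'evy measures of $Y$ under $\P^0$ and $\P^\infty$, and put
\[
n(x):=\int_{(x,\infty)}(y+y^2)\,\nu(\d y).
\]
Under (A), $n(x)\to0$ as $x\to\infty$.

\begin{Lemma}\label{lem:delay}
Assume (A). Let $H$ be a prior, $b>0$, $s\ge0$ and $k_H(s)<\infty$. Then $\tau=\tau(H,b)$ has finite mean under $\P^{(s)}$, and with $\chi=\chi(H,b)$,
\begin{align}
I\,\E^{(s)}(\tau-s)^+&\le b+k_H(s)+\E^{(s)}\chi,\label{delay}\\
\E^{(s)}[\chi;\chi>x]&\le C\,(1+s+k_H(s))\,n(x),\qquad x\ge1,\label{UI}
\end{align}
where $C$ depends only on the model. In particular, $\E O<\infty$.
\end{Lemma}

An affine bound on $k_H$ can be integrated against any prior using only its mean. Such a bound is given by the Kuhn--Tucker inequality for channel capacity (cf. Kemperman \cite{Ke}). Let $H^*$ be any prior attaining $\Cp(y_m)$, and put
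\[
\kappa:=\frac1{m-y_m},\qquad g:=\Cp(y_m)-\kappa y_m .
\]

\begin{Lemma}\label{lem:KT}
Under (A) we have $g\ge0$ and $k_{H^*}(s)\le g+\kappa s$ for all $s\ge0$.
\end{Lemma}

For $s$ of order $\ell$ the whole slope $\kappa$ is needed to pay for false alarms, so there $k_H(s)$ should be $o(s)$. We therefore add a small heavy-tailed component. Let $\Pi(t):=t/(1+t)$ and, for small $c$,
\begin{equation}\label{rule}
H_c:=\Big(1-\frac1\ell\Big)H^*+\frac1\ell\,\Pi,\qquad b_c:=\ell-\log\ell+\log\frac{\zeta I}{\kappa},\qquad\tau_c:=\tau(H_c,b_c).
\end{equation}
If $\pi$ denotes the posterior probability computed from $H_c$, then
\[
\tau_c=\inf\big\{t:\pi_t>1-e^{-b_c}(1-H_c(t))\big\}.
\]
This is a rule with a time-dependent level, as in \cite{KP}, but no free-boundary problem has to be solved. When $mJ\le1$ it is explicit, since $H^*=\delta_0$ and $\kappa=1/m$.

\begin{Lemma}\label{lem:over}
Assume (A) and let $\chi_c=\chi(H_c,b_c)$. As $c\to0$,
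\[
\P^\infty(\tau_c<\infty)=(\zeta+o(1))e^{-b_c}\qquad\text{and}\qquad\E^{(s)}\chi_c\le\E O+(1+s)\,o(1),
\]
where the last $o(1)$ is uniform in $s\ge0$.
\end{Lemma}

\begin{Thm}\label{thm:rule}
Assume (A) and fix $m>0$. Then $\overline R_c(\tau_c)=\overline V_c(m)+o(c)$ as $c\to0$.
\end{Thm}

\section{Examples}\label{sec:ex}
\subsection{Two correlated Brownian motions}\label{ex1}
Let the coordinates have volatilities $\sigma_1,\sigma_2>0$ and correlation $\rho\in(-1,1)$, and let the drift change from $0$ to $r\ne0$. Then $\omega=0$ and
\[
I=J=\frac1{2(1-\rho^2)}\Big(\frac{r_1^2}{\sigma_1^2}-\frac{2\rho r_1r_2}{\sigma_1\sigma_2}+\frac{r_2^2}{\sigma_2^2}\Big).
\]
For $Im\le1$, Theorem \ref{thm:main} reads
\[
\overline V_c(m)=\frac cI\big(\ell-\log\ell+1+\log(Im)+o(1)\big).
\]
By Dufresne's identity \cite{Du}, $\int_\R e^{\Xi_v}\d v$ has the law of $(1/E_1+1/E_2)/I$, where $E_1,E_2$ are independent standard exponential variables. Hence $h=1+\gamma_{\rm E}-\log I$, with Euler's constant $\gamma_{\rm E}$, and
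\[
\Gamma(m)=2\log(Im/2)-\gamma_{\rm E}+o(1),\qquad m\to\infty .
\]
Since $\Psi(u)=Iu(u-1)$, the exponent in Theorem \ref{thm:classical}(i) is $\gamma=(1-\lambda/I)^+$.

\subsection{Two correlated Brownian motions with exponential jumps}
Add compensated jumps with pre-change intensity $\mu^\infty>0$, whose coordinates are independent and exponential with means $w_1,w_2$, as in \cite[Sec. 4.2]{KP}. Suppose that $\beta_j:=1/(z_{r,j}w_j)\in(1,\infty)$ for $j=1,2$, and let $B>0$ be the Gaussian variance of $Y_1$. Then (A) holds and
\[
\Psi(u)=\frac B2u^2-\Big(K_r+\frac{\mu^\infty}{\beta_1}+\frac{\mu^\infty}{\beta_2}\Big)u+\mu^\infty\Big(\frac{\beta_1\beta_2}{(\beta_1-u)(\beta_2-u)}-1\Big).
\]
By Lewis and Mordecki \cite{LM}, this rational function has three zeros $1,q_1,q_2$ with positive real part, and the ascending ladder height exponent of $Y$ under $\P^\infty$ is proportional to $(1+u)\prod_j(q_j+u)/(\beta_j+u)$. The exponent $\phi$ under $\P^0$ is obtained by replacing $u$ with $u-1$. The limiting overshoot satisfies $\E e^{-uO}=\phi(u)/(u\phi'(0))$, so
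\[
\zeta=\prod_{j=1}^2\frac{q_j(\beta_j-1)}{\beta_j(q_j-1)},\qquad\omega=\log\zeta+\sum_{j=1}^2\Big(\frac1{\beta_j-1}-\frac1{q_j-1}\Big).
\]
Thus every term of \eqref{expansion} and \eqref{rule} is explicit when $mK_r\le1$.

\section{Application to the force of mortality}\label{sec:mort}
In \cite{KP} the detrended log-mortality of Polish men and women is modeled as in Section \ref{ex1}, with $\rho=0.33$ and $r=(\sigma_1,\sigma_2)$. This gives $I=1/(1+\rho)\approx0.75$ per year. The prior has $x=\lambda=0.1$, so its mean is $m=9$ years.

By Theorem \ref{thm:support}, the Bayes risk of this prior is strictly smaller than the risk that can be guaranteed from the mean alone. This holds for every $c$, including the value $c=0.1$ used in \cite{KP}.

As $c\to0$, the worst-case risk of the corresponding Bayes rule is at least $c^{0.867+o(1)}$, whereas the rule \eqref{rule} guarantees a risk of order $c\log(1/c)$. Since $mJ\approx6.8>1$, the capacity term is present, and we have no closed form for $H^*$. At $c=0.1$ one has only $\ell\approx2$, and we do not claim that \eqref{expansion} is numerically accurate there.

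\section{Proofs}\label{sec:proofs}
Below $C$ denotes finite constants that may change from line to line and do not depend on $c$.

\medskip
\paragraph{\bf Proof of Theorem \ref{thm:support}}
Replacing $\tau$ by $\tau\wedge t$ increases $R_c(G,\tau)$ by at most $1-G(t)$, so bounded stopping times suffice in the definition of $V_c(G)$. For bounded $\tau$ the function
\[
s\mapsto\P^\infty(\tau\le s)+c\,\E^0[L_s^{-1}(\tau-s)^+]
\]
is bounded and upper semicontinuous, because $s\mapsto L_s^{-1}$ is continuous in $L^1(\P^0)$ by Scheff\'e's lemma. It dominates $R_c(s,\tau)$, and the same function for $\tau+\eta$ is at most $R_c(s,\tau)+c\eta$. Thus $V_c$ is an infimum of weakly upper semicontinuous affine functionals of $G$. It follows that a least favourable prior exists and that $v:=\underline V_c$ is concave and nondecreasing.

Let $G^*$ be least favourable, and let $s_0$ be the left end of its support. The deterministic alarm at $t=s_0+1/(2c)$ has risk at most $1-G^*(t)/2$. Hence $v(m)<1$.

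On the other hand, let $\theta$ be uniform on $\{0,1/c,\ldots,(N-1)/c\}$. The loss is at least $1$ unless $\theta\le\tau<\theta+1/c$. By \eqref{dens}, for any $\tau$ and $x$ this event has probability
\[
\frac1N\sum_{j=0}^{N-1}\P^{(j/c)}\Big(\frac jc\le\tau<\frac{j+1}c\Big)\le\frac{e^x}N+\P^0(Y_{1/c}>x).
\]
Therefore $v(y)\to1$ as $y\to\infty$. By concavity, the right derivative $\beta$ of $v$ at $m$ is strictly positive.

Fix $t>1/\beta$ and let $p=1-G^*(t)$. Form $G'$ from $G^*$ by moving the mass of $(t,\infty)$ to $0$. Then $G'\in\GG_{m-pt}$, and $R_c(G^*,\tau\wedge t)\le R_c(G',\tau)+p$ for every $\tau$. Consequently
\[
v(m)\le V_c(G')+p\le v(m-pt)+p\le v(m)-p(\beta t-1),
\]
which forces $p=0$.
\exit

From now on (A) is in force. We use that relative entropy decreases under restriction to a sub-$\sigma$-field and is lower semicontinuous in total variation. We also use the standard identity
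\begin{equation}\label{golden}
\int k_H\,\d G=\II(G)+D(\P^G\|\P^H)\ge\II(G),
\end{equation}
and the fact that $k_H\le k_{H'}-\log p$ whenever $H\ge pH'$ as measures. Since $\d\P^{(v)}/\d\P^{(s)}=e^{Y_s-Y_v}$, reversing time on $[0,s]$ gives
\begin{equation}\label{krep}
k_H(s)=-\E\log\int e^{\Xi_{v-s}}\,\d H(v).
\end{equation}
The density of $\Pi$ on $[s,s+1]$ is at least $(2+s)^{-2}$. By Jensen's inequality,
\begin{equation}\label{Jensen}
\log\int e^{\Xi_{v-s}}\,\d\Pi(v)\ge-2\log(2+s)+\int_0^1\Xi_v\,\d v .
\end{equation}
In particular,
\begin{equation}\label{ktwo}
k_{\delta_0}(s)=Js,\qquad k_\Pi(s)\le2\log(2+s)+I .
\end{equation}
Finally, the elementary renewal theorem for the random walk $(Y_j)_{j\in\mathbb N}$ gives
\begin{equation}\label{ET}
\E^0T_a\le C(1+a),\qquad a\ge0 .
\end{equation}

\paragraph{\bf Proof of Lemma \ref{lem:cap}}
(i) By \eqref{golden}, $\II(G)=\min_H\int k_H\d G$ is concave in $G$, so $\Cp$ is concave. Taking $H=\delta_0$ gives $0\le\Cp(y)\le Jy$, and continuity follows. The function maximized in \eqref{Gamma} is strictly concave and tends to $-\infty$ at $m$, so $y_m$ exists and is unique.

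Take $G_j\in\GG_y$ with $\II(G_j)\to\Cp(y)$ and $G_j\to H\in\GG_y$ weakly. Let $H'=(1-p)H+p\Pi$ with $p\in(0,1)$. We claim that $k_{H'}$ is upper semicontinuous. Fix $s$. Almost surely, $\Xi$ is continuous at $v-s$ for $H'$-almost every $v$. The claim follows by applying Fatou's lemma first to the integral in \eqref{krep} and then to the expectation, where \eqref{Jensen} supplies an integrable lower bound. By \eqref{ktwo}, $k_{H'}$ grows at most logarithmically, so it is uniformly integrable over $\GG_y$. Hence
\[
\Cp(y)\le\limsup_j\int k_{H'}\,\d G_j\le\int k_{H'}\,\d H\le\II(H)-\log(1-p).
\]
Letting $p\to0$ shows that $H$ attains the supremum.

(ii) For $G_p=(1-p)\delta_0+p\delta_1$ we have $\Cp(p)\ge p\,k_{G_p}(1)$, and $\liminf_{p\to0}k_{G_p}(1)\ge J$ by lower semicontinuity. So $\Cp'(0+)=J$, an instance of Verd\'u's formula for capacity per unit cost \cite{Ve}. The right derivative at $0$ of the concave function in \eqref{Gamma} is thus $J-1/m$, and (ii) follows.

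(iii) Put $h_\lambda=\E\log\int_\R e^{\Xi_v+\lambda|v|}\d v$. We have $\E e^{\Xi_v}=1$ and $\E e^{\Xi_v/2}=e^{|v|\Psi(1/2)}$, where $\Psi(1/2)<0$. Splitting $\R$ into unit intervals and using subadditivity of the square root, we get for small $\lambda$
\[
\E\Big(\int_\R e^{\Xi_v+\lambda|v|}\d v\Big)^{1/2}\le2\sum_{j\ge0}e^{\lambda(j+1)/2+j\Psi(1/2)}<\infty .
\]
Also $h\ge\E\int_0^1\Xi_v\d v$. Hence $h$ is finite and $h_\lambda\downarrow h$ as $\lambda\downarrow0$.

Let $G$ be exponential with mean $y$. By \eqref{krep}, $k_G(s)\ge\log y+s/y-h_{1/y}$. Thus $\Cp(y)\ge\log y+1-h_{1/y}$.

For the converse take $H=p\delta_0+(1-p)G$, fix $N\ge1$, and put $h^N=\E\log\int_{-N}^Ne^{\Xi_v}\d v$. For $s\ge N$, formula \eqref{krep} gives
\[
k_H(s)\le\log y+(s+N)/y-h^N-\log(1-p).
\]
For large $y$ this also holds when $s<N$, because then $k_H(s)\le JN-\log p$. By \eqref{golden},
\[
\limsup_{y\to\infty}\,(\Cp(y)-\log y)\le1-h^N-\log(1-p).
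\]
Let $N\to\infty$ and $p\to0$ to obtain the expansion of $\Cp$.

In particular $\Cp(y)-\log(1+y)$ is bounded, so $y_m/m$ stays away from $0$ and $1$ as $m\to\infty$. In that range the function in \eqref{Gamma} equals $\log(Iy(m-y))+1-h+o(1)$ uniformly. This proves the last two assertions.
\exit

\paragraph{\bf Proof of Lemma \ref{lem:delay}}
Write $M=M^H$ and $\sigma=\tau\wedge t$. By \eqref{dens},
\[
Y_\sigma-Y_{\sigma\wedge s}=\log\frac{\d\P^{(s)}}{\d\P^H}\Big|_{\FF_\sigma}+\log M_\sigma .
\]
Taking expectations and using Wald's identity, we obtain
\begin{equation}\label{trunc}
I\,\E^{(s)}(\sigma-s)^+\le k_H(s)+b+\E^{(s)}[\chi;\tau\le t].
\end{equation}
The definition of $M$ gives
\begin{equation}\label{Mprop}
\Delta\log M_t\le(\Delta Y_t)^+,\qquad M_t\ge(M_u-1)e^{Y_t-Y_u}\quad(u\le t).
\end{equation}
Thus $\chi\le(\Delta Y_\tau)^+$, and the compensation formula yields $\E^{(s)}[\chi;\tau\le t]\le x+n(x)\E^{(s)}\sigma$. Choose $x$ with $n(x)\le I/2$, insert this into \eqref{trunc}, and let $t\to\infty$. We get
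\begin{equation}\label{crude}
\E^{(s)}(\tau-s)^+\le C(1+s+k_H(s)+b),
\end{equation}
and \eqref{delay} follows from \eqref{trunc}.

To prove \eqref{UI}, consider for $z\ge0$ the occupation time
\[
U(z):=\E^{(s)}\int_s^\infty\ind\{t<\tau,\ \log M_t\ge b-z\}\,\d t .
\]
Suppose first that $z\le b-2$. Let $u$ be the first time from $s$ on at which $\log M$ exceeds $b-z-1$. Then $M_u\ge2$, so $M_u-1\ge M_u/2\ge e^{b-z-2}$. By \eqref{Mprop}, the alarm is raised at the latest when $Y_t-Y_u$ exceeds $z+2$. The strong Markov property gives $U(z)\le\E^0T_{z+2}$. If $z>b-2$, we use \eqref{crude} instead. In both cases, by \eqref{ET},
\[
U(z)\le C(1+s+k_H(s))(1+z).
\]
On $\{\chi>x\}$ the jump $y=\Delta Y_\tau$ satisfies $y\ge\chi>x$ and $\log M_{\tau-}\ge b-y$. Apply the compensation formula separately on $[0,s]$ and on $(s,\tau]$:
\[
\E^{(s)}[\chi;\chi>x]\le s\,n(x)+\int_{(x,\infty)}y\,U(y)\,\nu(\d y).
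\]
This proves \eqref{UI}. For $H=\delta_0$ and $s=0$ we have $\chi=O_b$, so $\E O<\infty$ by Fatou's lemma.
\exit

\paragraph{\bf Proof of Lemma \ref{lem:KT}}
The first-order condition in \eqref{Gamma} says that the concave function $\Cp(y)-\kappa y$ attains its maximum over $[0,\infty)$ at $y_m$. Hence $g\ge0$, and
\[
F(G):=\int(k_G(v)-\kappa v)\,\d G(v)\le g
\]
for every prior with finite mean, with equality for $H^*$. For $G_p=(1-p)H^*+p\delta_s$, inequality \eqref{golden} gives
\[
g\ge F(G_p)\ge(1-p)g+p\,(k_{G_p}(s)-\kappa s).
\]
So $k_{G_p}(s)\le g+\kappa s$. Let $p\to0$ and use lower semicontinuity.
\exit

Combining Lemma \ref{lem:KT} with \eqref{ktwo}, we obtain
\begin{equation}\label{kc}
k_{H_c}(s)\le\min\big\{g+\kappa s-\log(1-1/\ell),\ \log\ell+2\log(2+s)+I\big\}.
\end{equation}

\paragraph{\bf Proof of Lemma \ref{lem:over}}
We first show that $\chi_c$ converges in law to $O$ under each $\P^{(s)}$. This is the sandwich argument of nonlinear renewal theory \cite{LS}.

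For any prior $H$, the process $Z^H_t:=M^H_t/L_t$ is a $\P^0$-martingale closed by a strictly positive variable. Almost surely it converges and stays bounded away from $0$ and $\infty$. The same holds under the equivalent measure $\P^{(s)}$. Applying this to $H^*$ and $\Pi$, we see that $\sup_t|\log Z_t^{H_c}-\log Z_t^{H^*}|\to0$ almost surely.

Given $\eta>0$, we can therefore fix $u\ge s$ with the following property. Put $W_t=Y_t+\log Z_u^{H^*}$. For all small $c$, with $\P^{(s)}$-probability at least $1-\eta$,
\[
\tau_c>u,\qquad W_u<b_c-\eta,\qquad\sup_{t\ge u}|\log M_t^{H_c}-W_t|\le\eta .
\]
Let $T^\pm$ be the first passage times of $W$ above $b_c\pm\eta$ after $u$, and let $O^\pm$ be the overshoots. On the event above, $T^-\le\tau_c\le T^+$. A process is at its running maximum at a first passage time, so $W_{\tau_c}\le W_{T^+}$ and $M^{H_c}_{T^-}\le M^{H_c}_{\tau_c}$. Hence
\[
O^--2\eta\le\chi_c\le O^++2\eta .
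\]
By the Markov property at $u$, both $O^\pm$ converge in law to $O$. Since $\eta$ is arbitrary, so does $\chi_c$.

The first assertion now follows from $\P^\infty(\tau_c<\infty)=e^{-b_c}\E^{H_c}e^{-\chi_c}$ by bounded convergence.

For the second, \eqref{UI} and \eqref{kc} give, for $x\ge1$,
\[
\E^{(s)}\chi_c\le\E^0[L_s^{-1}(\chi_c\wedge x)]+C(1+s)\,n(x).
\]
The first term on the right is equicontinuous in $s$, since $s\mapsto L_s^{-1}$ is continuous in $L^1(\P^0)$. So it converges to $\E(O\wedge x)\le\E O$ uniformly on every interval $[0,N]$. For $s>N$ it is at most $x\le(1+s)x/N$. Therefore
\[
\limsup_{c\to0}\ \sup_{s\ge0}\frac{\E^{(s)}\chi_c-\E O}{1+s}\le\frac xN+C\,n(x).
\]
Let $N\to\infty$ and then $x\to\infty$.
\exit

The lower bound needs one more lemma. It is a continuous-time form of the classical optimality of the one-sided sequential probability ratio test, cf. Lorden \cite{Lo}. For $a\in\R$ put
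\[
w(a):=\inf\big\{\E^0[e^{a-Y_\sigma}+I\sigma]:\ \sigma\in\TT,\ \E^0\sigma<\infty\big\}.
\]

\begin{Lemma}\label{lem:test}
Under (A), $w(a)\ge a+1$ for all $a$, and $\liminf_{a\to\infty}(w(a)-a)\ge1+\omega$.
\end{Lemma}

\paragraph{\bf Proof of Lemma \ref{lem:test}}
The first claim follows from Wald's identity and $e^x\ge1+x$. The function
\[
q(a):=e^{-a}w(a)=\inf_\sigma\E^0[e^{-Y_\sigma}+e^{-a}I\sigma]
\]
is concave and nondecreasing in $e^{-a}$, so it is continuous and nonincreasing in $a$. Moreover $q(0)=1$, and $q(a)\to0$ as $a\to\infty$ by \eqref{ET}.

Fix $a_1$ with $q(a_1)<1$, and choose $\sigma'$ with $q':=\E^0[e^{-Y_{\sigma'}}+e^{-a_1}I\sigma']<1$. Let $a>a_1$ and $T=T_{a-a_1}$. On $\{\sigma<T\}$ we have $a-Y_\sigma\ge a_1$. If on this event we continue after $\sigma$ with a fresh copy of $\sigma'$, the expected cost drops by at least $(1-q')e^{a_1}\P^0(\sigma<T)$. Hence $\P^0(\sigma<T)\to0$ along any minimizing sequence for $w(a)$.

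On $\{\sigma\ge T\}$ the conditional cost given $\FF_T$ is at least $IT+w(a-Y_T)$. Since $a-Y_T\le a_1$, this is at least $IT+q(a_1)e^{a-Y_T}$. Passing to the limit along a minimizing sequence and using Wald's identity, we find
\begin{align*}
w(a)&\ge a-a_1+\E^0O_{a-a_1}+q(a_1)e^{a_1}\E^0e^{-O_{a-a_1}}\\
&\ge a+1+\E^0O_{a-a_1}+\log\big(q(a_1)\,\E^0e^{-O_{a-a_1}}\big).
\end{align*}
By Fatou's lemma, $\liminf_{a\to\infty}(w(a)-a)\ge1+\omega+\log q(a_1)$. It remains to let $q(a_1)\uparrow1$.
\exit

\paragraph{\bf Proof of Theorems \ref{thm:main} and \ref{thm:rule}}
Since $\underline V_c(m)\le\overline V_c(m)\le\overline R_c(\tau_c)$, it suffices to bound $\overline R_c(\tau_c)$ from above and $\underline V_c(m)$ from below by \eqref{expansion}. Fix $\eta\in(0,1)$.

\smallskip
\textit{Upper bound.} Consider first $s\le(1-\eta)\ell/I$. Under each $\P^{(v)}$ the process $Y$ is the sum of a deterministic function with slope at most $I$ and a martingale $N$ with $\E^{(v)}N_s^2\le Cs$. For $t\le s$,
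\[
\log M_t^{H_c}\le\sup_{u\le t}(Y_t-Y_u)\le(1-\eta)\ell+2\sup_{u\le s}|N_u| .
\]
For small $c$ we have $b_c\ge(1-\eta/2)\ell$. Kolmogorov's inequality then gives $\P^{H_c}(\tau_c\le s)\le Cs/(\eta\ell)^2$. Since $e^{-b_c}=(c/I)\,\kappa\ell/(\zeta I)$,
\[
\frac Ic\,\P^\infty(\tau_c\le s)\le\frac Ic\,e^{-b_c}\,\P^{H_c}(\tau_c\le s)\le\frac{Cs}{\eta^2\ell}.
\]
In this range we use the first bound in \eqref{kc}.

Now let $s>(1-\eta)\ell/I$. Lemma \ref{lem:over} gives
\[
\frac Ic\,\P^\infty(\tau_c<\infty)=(1+o(1))\frac{\kappa\ell}I\le(1+o(1))\frac{\kappa s}{1-\eta}.
\]
The second bound in \eqref{kc} shows that $k_{H_c}(s)/s\to0$ uniformly in this range.

As $g\ge0$, in both ranges
\[
\frac Ic\,\P^\infty(\tau_c<s)+k_{H_c}(s)\le g+\frac{\kappa s}{1-\eta}+(1+s)\,o(1).
\]
Together with \eqref{delay} and Lemma \ref{lem:over}, this yields, uniformly in $s\ge0$,
\[
\frac Ic\,R_c(s,\tau_c)\le b_c+\E O+g+\frac{\kappa s}{1-\eta}+(1+s)\,o(1).
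\]
Integrate against $G\in\GG_m$. Since $\eta$ is arbitrary and $\kappa(m-y_m)=1$,
\[
\frac Ic\,\overline R_c(\tau_c)\le b_c+\E O+g+\kappa m+o(1)=\ell-\log\ell+1+\omega+\Gamma(m)+o(1).
\]

\smallskip
\textit{Lower bound.} Fix $u>0$ and let $G_0\in\GG_{y_m}$ be the image of $H^*$ under $s\mapsto s\wedge u$. Put
\[
t_c=\frac{(1+\eta)\ell}I,\qquad\varepsilon=\frac{1-\eta}{\kappa t_c},\qquad p=1-\varepsilon-\varepsilon^2,\qquad G_c=p\,G_0+\varepsilon\,\delta_{t_c}+\varepsilon^2\delta_{2t_c}.
\]
The mean of $G_c$ is at most $y_m+(1-\eta)(1+2\varepsilon)(m-y_m)$, so $G_c\in\GG_m$ for small $c$. The last atom serves to prevent a cheap alarm at time $t_c$.

It is enough to consider rules with $R_c(G_c,\tau)\le c\ell/I$. For them
\begin{equation}\label{alpha}
\P^\infty(\tau<2t_c)\le\frac{c\ell}{I\varepsilon^2}=O(\ell^3e^{-\ell}).
\end{equation}
All error terms below are uniform over such rules. Write $d(\tau)=\int\E^{(s)}(\tau-s)^+\d G_0(s)$. Then
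\begin{equation}\label{split}
\frac Ic\,R_c(G_c,\tau)\ge\varepsilon e^\ell\,\P^\infty(\tau<t_c)+pI\,d(\tau)+\varepsilon I\,\E^{(t_c)}(\tau-t_c)^+ .
\end{equation}

\textit{Step 1: the delay after the late change.} We use the usual change of measure, as in Lai \cite{Lai}. Let $\eta'\in(0,1)$ and $t=(1-\eta')\ell/I$, so that $t<t_c$. By \eqref{dens}, \eqref{alpha} and the law of large numbers,
\[
\P^{(t_c)}(\tau\le t_c+t)\le e^{(1-\eta'/2)\ell}\,\P^\infty(\tau<2t_c)+\P^0\big(Y_t>(1-\eta'/2)\ell\big)\to0 .
\]
Since $\eta'$ is arbitrary and $\varepsilon\ell$ is constant, the last term of \eqref{split} is at least $\varepsilon\ell-o(1)$.

\textit{Step 2: reduction to an open-ended test.} Take $c$ so small that $t_c>u$. Define
\[
T=\inf\{t\ge t_c:Y_t>(1+\eta/2)\ell\},\qquad\sigma=(\tau\vee u)\ind\{\tau<t_c\}+T\,\ind\{\tau\ge t_c\}.
\]
Then $\sigma\ge u$ is a stopping time. The maximal inequality for the $\P^\infty$-martingale $L$ gives
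\[
\P^\infty(\sigma<\infty)\le\P^\infty(\tau<t_c)+e^{-(1+\eta/2)\ell}.
\]
Directly from the definition of $\sigma$,
\[
d(\sigma)\le d(\tau)+u\,\P^{G_0}(\tau<u)+\E^{G_0}(T-t_c).
\]
The middle term tends to zero by \eqref{alpha}, since $\P^{G_0}\ll\P^\infty$ on $\FF_u$. For the last term put $\xi_c=It_c-Y_{t_c}$. By the Markov property and \eqref{ET}, for small $c$,
\[
\E^{G_0}(T-t_c)\le C\,\E^{G_0}(1+\xi_c-\eta\ell/2)^+\le\frac C{\eta\ell}\,\E^{G_0}[\xi_c^2;\ \xi_c>\eta\ell/4].
\]
Under $\P^{G_0}$ the variables $\xi_c/\sqrt\ell$ converge in law by the central limit theorem, together with their second moments. So $\xi_c^2/\ell$ is uniformly integrable, and the right side tends to zero. Hence the first two terms of \eqref{split} add up to at least
\begin{equation}\label{open}
\varepsilon e^\ell\,\P^\infty(\sigma<\infty)+pI\,d(\sigma)-o(1).
\end{equation}

\textit{Step 3: the cost of the test.} Let $M=M^{G_0}$, and let $y_0$ be the mean of $G_0$. For $t\ge u$ we have $M_t=M_ue^{Y_t-Y_u}$. Under $\P^{G_0}$ the increments of $X$ after $u$ are independent of $\FF_u$ and have law $\P^0$. Furthermore,
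\[
\P^\infty(\sigma<\infty)=\E^{G_0}M_\sigma^{-1},\qquad d(\sigma)=\E^{G_0}\sigma-y_0,\qquad\II(G_0)=I(u-y_0)-\E^{G_0}\log M_u .
\]
The last identity holds because $\d\P^{(s)}/\d\P^{G_0}=e^{Y_u-Y_s}/M_u$ for $s\le u$. Put $a=\ell+\log(\varepsilon/p)$. Conditioning on $\FF_u$, and then using Lemma \ref{lem:test} with Fatou's lemma, we get
\begin{align*}
\varepsilon e^\ell\,\P^\infty(\sigma<\infty)+pI\,d(\sigma)&\ge p\big\{\E^{G_0}w(a-\log M_u)+I(u-y_0)\big\}\\
&\ge p\big\{a+1+\omega+\II(G_0)-o(1)\big\}.
\end{align*}

We now combine this with \eqref{split}, \eqref{open} and Step 1. Since $pa=a-\varepsilon\ell+o(1)$, the terms $\pm\varepsilon\ell$ cancel, and
\[
\frac Ic\,\underline V_c(m)\ge\ell-\log\ell+\log\frac I\kappa+\log\frac{1-\eta}{1+\eta}+1+\omega+\II(G_0)-o(1).
\]
As $u\to\infty$, $\P^{G_0}\to\P^{H^*}$ in total variation. Since $\II(G_0)=\int k_{G_0}(s\wedge u)\,\d H^*(s)$, lower semicontinuity and Fatou's lemma give $\liminf_{u\to\infty}\II(G_0)\ge\Cp(y_m)$. Letting $u\to\infty$ and $\eta\to0$ gives the lower bound \eqref{expansion}.
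\exit

\paragraph{\bf Proof of Theorem \ref{thm:classical}}
For $t\ge m$ the prior $(1-m/t)\delta_0+(m/t)\delta_t$ belongs to $\GG_m$. Hence, for every $\tau$,
\begin{equation}\label{twopoint}
\overline R_c(\tau)\ge\frac mt\,\P^\infty(\tau<t)+c\Big(1-\frac mt\Big)\E^0\tau .
\end{equation}

(i) The function $\Psi$ is continuous and strictly convex, with $\Psi(0)=\Psi(1)=0$ and $\Psi'(0+)=-J$. This gives the assertions about $\gamma$.

We next bound $A^*$. Suppose that the current posterior odds equal $\varphi$, and divide all future costs by the posterior probability of no change. Stopping costs $1$. Waiting for a further time $\sigma$, where we may assume $\E^0\sigma<\infty$, costs at least
\[
\E^\infty e^{-\lambda\sigma}+c\varphi\,\E^0\sigma=\E^0e^{-\lambda\sigma-Y_\sigma}+c\varphi\,\E^0\sigma\ge1+(c\varphi-I-\lambda)\,\E^0\sigma .
\]
Therefore $A^*/(1-A^*)\le(I+\lambda)/c$.

The odds $\varphi_t=\psi_t/(1-G(t))$ satisfy $\varphi_1>0$ and $\varphi_{t+1}\ge\varphi_1e^{Y_{t+1}-Y_1+\lambda t}$. So for a suitable $C$,
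\[
\P^\infty(\tau^*\le t+1)\ge\tfrac12\,\P^\infty(Y_t+\lambda t\ge\ell+C).
\]
Take $u\in(\gamma,1)$ and $\eta>0$. Then $\Psi(u)+\lambda u>0$, and $v:=\Psi'(u)+\lambda>0$ by convexity. Put $t=(1+\eta)\ell/v$. Under the measure with $\P^\infty$-density $e^{uY_t-t\Psi(u)}$, the event
\[
\{\ell+C\le Y_t+\lambda t\le(1+2\eta)\ell\}
\]
has probability tending to one. On this event the density is at most $e^{u(1+2\eta)\ell}$. Hence $\P^\infty(\tau^*<t+2)\ge\frac14e^{-u(1+2\eta)\ell}$ for small $c$. Apply \eqref{twopoint} at time $t+2=O(\ell)$, and let $u\downarrow\gamma$ and $\eta\downarrow0$.

(ii) Write $\tau=\tau_b^{\rm SR}$ and $\chi=\log S_\tau-b$, and put $t=\ell^2$. We may assume $\overline R_c(\tau)\le c\ell/I$. Then $I\E^0\tau\le\ell$, and $\P^\infty(\tau<t)\to0$ by \eqref{twopoint}. The definition of $S$ and \eqref{dens} give, for $x\ge1$,
\begin{equation}\label{SRfa}
\P^\infty(\tau<t)=\int_0^t\E^{(s)}[S_\tau^{-1};\,s<\tau<t]\,\d s\ge e^{-b-x}\int_0^{t/2}\P^{(s)}(s<\tau<t,\ \chi\le x)\,\d s .
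\end{equation}
We estimate the last integrand uniformly in $s\le t/2$ and in the thresholds $b$ under consideration. First, $\P^{(s)}(\tau\le s)\le\P^\infty(\tau<t)\to0$. Second, $S$ dominates the statistic restarted from zero at time $s$, so
\[
\P^{(s)}(\tau\ge t)\le\P^0(\tau\ge t/2)\le\frac2{I\ell}.
\]
Third, $\Delta\log S=\Delta Y$ and $S_v\ge S_ue^{Y_v-Y_u}$ for $u\le v$. The occupation time argument of Lemma \ref{lem:delay} therefore applies to $S$, now with $U(z)\le C(1+z)$ for all $z$. It gives $\P^{(s)}(\tau>s,\chi>x)\le C\,n(x)$.

Fix $x$ such that this last bound is at most $1/4$. For small $c$, \eqref{SRfa} then yields $\P^\infty(\tau<t)\ge te^{-b-x}/4$. Moreover $e^b\le S_\tau\le e^{Y_\tau}\int_0^\infty e^{-Y_s}\d s$, so $I\E^0\tau\ge b-h$ by Wald's identity. Inserting these bounds and $I\E^0\tau\le\ell$ into \eqref{twopoint}, we conclude that
\[
\frac Ic\,\overline R_c(\tau)\ge\frac m4e^{\ell-b-x}+b-h-\frac m\ell\ge\ell+1+\log\frac m4-x-h-\frac m\ell .
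\]
This proves (ii).
\exit

\begin{thebibliography}{99}

\bibitem{AV} V.~Anantharam, S.~Verd\'u, Bits through queues, IEEE Transactions on Information Theory 42 (1996) 4--18.

\bibitem{BM} T.~Banerjee, G.~V. Moustakides, Minimax optimality of Shiryaev-Roberts procedure for quickest drift change detection of a Brownian motion, arXiv:1610.02680.

\bibitem{BT} M.~Baron, A.~G. Tartakovsky, Asymptotic optimality of change-point detection schemes in general continuous-time models, Sequential Analysis 25 (2006) 257--296.

\bibitem{Be} M.~Beibel, Sequential change-point detection in continuous time when the post-change drift is unknown, Bernoulli 3 (1997) 457--478.

\bibitem{BHS} J.~Bertoin, K.~van Harn, F.~W. Steutel, Renewal theory and level passage by subordinators, Statistics \& Probability Letters 45 (1999) 65--69.

\bibitem{Du} D.~Dufresne, The distribution of a perpetuity, with applications to risk theory and pension funding, Scandinavian Actuarial Journal (1990) 39--79.

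\bibitem{EV} E.~Ekstr\"om, J.~Vaicenavicius, Monotonicity and robustness in Wiener disorder detection, arXiv:1710.10821.

\bibitem{FT} G.~Fellouris, A.~G. Tartakovsky, Nearly minimax one-sided mixture-based sequential tests, Sequential Analysis 31 (2012) 297--325.

\bibitem{GS} Y.~Golubev, M.~Safarian, On robust stopping times for detecting changes in distribution, arXiv:1804.09014.

\bibitem{Ke} J.~H.~B. Kemperman, On the Shannon capacity of an arbitrary channel, Indagationes Mathematicae (Proceedings) 77 (1974) 101--115.

\bibitem{KP} M.~Krawiec, Z.~Palmowski, Multivariate L\'evy-type drift change detection and mortality modeling, arXiv:2007.11856.

\bibitem{Lai} T.~L. Lai, Information bounds and quick detection of parameter changes in stochastic systems, IEEE Transactions on Information Theory 44 (1998) 2917--2929.

\bibitem{LS} T.~L. Lai, D.~Siegmund, A nonlinear renewal theory with applications to sequential analysis I, Annals of Statistics 5 (1977) 946--954.

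\bibitem{LM} A.~L. Lewis, E.~Mordecki, Wiener--Hopf factorization for L\'evy processes having positive jumps with rational transforms, Journal of Applied Probability 45 (2008) 118--134.

\bibitem{Lo} G.~Lorden, Nearly-optimal sequential tests for finitely many parameter values, Annals of Statistics 5 (1977) 1--21.

\bibitem{Po} M.~Pollak, Optimality and almost optimality of mixture stopping rules, Annals of Statistics 6 (1978) 910--916.

\bibitem{Sato} K.~Sato, L\'evy processes and infinitely divisible distributions, Cambridge University Press, (1999).

\bibitem{Sh63} A.~N. Shiryaev, On optimum methods in quickest detection problems, Theory of Probability \& Its Applications 8 (1963) 22--46.

\bibitem{T09} A.~G. Tartakovsky, Asymptotic optimality in Bayesian changepoint detection problems under global false alarm probability constraint, Theory of Probability \& Its Applications 53 (2009) 443--466; arXiv:math/0609467.

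\bibitem{T17} A.~G. Tartakovsky, On asymptotic optimality in sequential changepoint detection: non-iid case, IEEE Transactions on Information Theory 63 (2017) 3433--3450; arXiv:1510.03827.

\bibitem{TV} A.~G. Tartakovsky, V.~V. Veeravalli, General asymptotic Bayesian theory of quickest change detection, Theory of Probability \& Its Applications 49 (2005) 458--497.

\bibitem{Ve} S.~Verd\'u, On channel capacity per unit cost, IEEE Transactions on Information Theory 36 (1990) 1019--1030.

\bibitem{ZS} M.~Zhitlukhin, A.~N. Shiryaev, Bayesian disorder problems on filtered probability spaces, Theory of Probability \& Its Applications 57 (2013) 497--511.

\end{thebibliography}
\end{document}
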